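\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\gr}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Momentum in Reinforcement Learning Converges\\
on Almost Every MDP, but Not on All}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum Value Iteration (MoVI) is greedy with respect to the average of its past $q$-functions, so that sampling errors may cancel out. Its convergence under sampling was known only under an unproven assumption. We settle the question for MoVI and for its softmax version, which is natural policy gradient with a one-step critic. For every temperature and batch size, the scheme converges almost surely on every MDP without ties, hence on almost every MDP. Yet, for every temperature and batch size, there is an MDP on which it almost surely settles on a wrong action. As a consequence, it has no worst-case sample complexity bound, even over MDPs where it converges. With three states, MoVI can already be wrong for a time exponential in the horizon.
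\end{abstract}

\section{Introduction}

Many Reinforcement Learning (RL) algorithms alternate a policy update and one noisy application of a Bellman operator. In Approximate Value Iteration (AVI), the policy follows the last $q$-function, so noise that does not vanish prevents convergence. A common remedy is to let the policy follow the sum of all past $q$-functions. \citet{movi} do this explicitly in Momentum Value Iteration (MoVI). A Kullback--Leibler (KL) penalty in the policy update does it implicitly \citep{leverage}.

The basic question about this remedy is whether centered errors do average out. \citet{movi} study it in the simplest setting, a tabular Markov Decision Process (MDP) with a generative model. They obtain a rate of $1/\sqrt{k}$ by assuming that each error remains centered once multiplied by the kernels of later policies (their Assumption~1), and they observe convergence on random MDPs. Later analyses avoid the assumption, either by changing the evaluation step or by tuning the batch size or the step sizes to a target accuracy. To our knowledge, the behavior of the unmodified scheme has remained open.

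We answer the question for all temperatures and batch sizes. Section~\ref{sec:gain} isolates the only term that can fail to average out, a nonnegative gain that the scheme collects when its policy changes. Section~\ref{sec:analysis} contains the main results. Theorem~\ref{th:conv} shows that the scheme converges almost surely if no policy has a tied action. Theorem~\ref{th:fail} shows that, with ties, the gain can sustain itself forever and lead to a wrong action. Theorem~\ref{th:slow} shows that even a tiny MDP without ties can trap MoVI: with three states and $\gamma=0.99$, it is wrong with probability at least $1/4$ at every iteration from the second to the $(3\cdot10^{11})$-th. Section~\ref{sec:related} discusses earlier work, and the appendix contains the proofs.

\section{Background}

\paragraph{Markov Decision Processes.}
An MDP has a finite set of states, a finite set of at most $A$ actions in each state, a kernel $P$, rewards $r(s,a)\in[-1,1]$ and a discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ for the horizon and $\norm{\cdot}$ for the supremum norm. We set $\langle\pi,q\rangle(s)=\sum_a\pi(a|s)q(s,a)$, $P_\pi q=P\langle\pi,q\rangle$ and $T_\pi q=r+\gamma P_\pi q$. The fixed point of $T_\pi$ is $q_\pi$, and $v_\pi=\langle\pi,q_\pi\rangle$. An optimal policy is denoted by $\pi_*$, and $q_*=q_{\pi_*}$.

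\paragraph{Greedy and softmax policies.}
For a temperature $\lambda>0$ and a vector $z$, let $\Phi_\lambda(z)=\lambda\ln\sum_a e^{z_a/\lambda}$, and let $\gr_\lambda(z)=\nabla\Phi_\lambda(z)$ be the softmax. For $\lambda=0$, let $\Phi_0(z)=\max z$, and let $\gr_0(z)$ select the first maximizer. In both cases, $\Phi_\lambda$ is convex and $1$-Lipschitz, $\gr_\lambda(z)$ is a subgradient at $z$, and
\begin{equation}\label{eq:soft}
0\le\Phi_\lambda(z)-\max z\le\lambda\ln A,
\qquad
\gr_\lambda(z)_a\le e^{-(\max z-z_a)/\lambda}.
\end{equation}
By convention, $e^{-t/0}$ is $1$ for $t=0$ and $0$ for $t>0$. These maps are applied state by state, and we write $\Phi$ for $\Phi_\lambda$.

\paragraph{Sampled MoVI.}
At iteration $k$, we draw $M$ fresh independent next states for every pair $(s,a)$, and call $\hat P_k$ their empirical kernel. Starting from $q_0=\psi_0=0$, the scheme is
\begin{equation}\label{eq:movi}
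\begin{cases}
\pi_{k+1}=\gr_\lambda(\psi_k)\\
q_{k+1}=r+\gamma\hat P_{k+1}v_k,\quad\text{where } v_k=\langle\pi_{k+1},q_k\rangle\\
\psi_{k+1}=\psi_k+q_{k+1}.
\end{cases}
\qquad\text{MoVI}(\lambda,M)
\end{equation}
We always have $\norm{q_k}\le H$. The errors $\epsilon_k=\gamma(\hat P_k-P)v_{k-1}$ are bounded martingale differences, and we write $E_k=\sum_{j=1}^k\epsilon_j$.

MoVI$(0,1)$ is the Sampled MoVI of \citet{movi}: it is greedy with respect to the average $h_k=\psi_k/(k+1)$. For $\lambda>0$ we have $\pi_{k+1}\propto\pi_k e^{q_k/\lambda}$. This is natural policy gradient with step size $1/\lambda$ and a one-step temporal-difference critic \citep{tdpmd}.

\section{The hindsight gain}\label{sec:gain}

The policy $\pi_{k+1}$ is chosen after $q_k$ has been seen, and it is then scored on $q_k$. We measure the resulting optimism by the \emph{gain}
\[
b_k=v_k-(\Phi\psi_k-\Phi\psi_{k-1}),\qquad B_k=\sum_{j=1}^k b_j .
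\]
The subgradient inequalities at $\psi_k$ and at $\psi_{k-1}$ give
\begin{equation}\label{eq:gain}
0\le b_k\le\langle\pi_{k+1}-\pi_k,q_k\rangle .
\end{equation}
For $\lambda>0$, the gain is $\lambda\,\mathrm{KL}(\pi_{k+1}\Vert\pi_k)$. For $\lambda=0$, it is the amount by which the new greedy action was trailing in $\psi_{k-1}$. Treating the gain as an additional error in the analysis of \citet{leverage} yields the following bound.

\begin{proposition}\label{prop:error}
For every $k\ge0$,
\[
\norm{q_*-q_{\pi_{k+1}}}\le\frac{H}{k+1}\Big(2\norm{E_{k+1}}+\norm{B_k}+2H+\lambda\ln A\Big).
\]
\end{proposition}

The term $E_k/k$ vanishes almost surely. The gains cannot compensate one another, since they are nonnegative. They act as a fictitious reward, paid in the states where the policy changes. This reward moves $\psi_k$, which may cause further changes. The question is whether this feedback ever stops.

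\section{Analysis}\label{sec:analysis}

\subsection{Convergence without ties}

We call an MDP \emph{tie-free} if $q_\pi(s,a)\ne q_\pi(s,\pi(s))$ for every deterministic policy $\pi$, state $s$ and action $a\ne\pi(s)$. Such an MDP has a unique optimal policy. The difference between the two sides is affine in $r(s,a)$ with slope one. Hence, for any $P$ and $\gamma$, Lebesgue-almost every reward function gives a tie-free MDP.

\begin{theorem}\label{th:conv}
Let $\lambda\ge0$ and $M\ge1$. On a tie-free MDP, MoVI$(\lambda,M)$ satisfies, almost surely,
\[
\liminf_{k\to\infty}\frac{\psi_k(s,\pi_*(s))-\psi_k(s,a)}{k}>0
\qquad\text{for all $s$ and all } a\ne\pi_*(s).
\]
In particular $\pi_k\to\pi_*$, and if $\lambda=0$ then $\pi_k=\pi_*$ for all large $k$.
\end{theorem}

No parameter has to be small or to decay, and one sample per pair is enough. The result also holds for a critic with any constant step size in $(0,1]$ (Appendix~\ref{app:conv}). It accounts for the convergence observed on random MDPs.

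The proof does not show that the gains are typically small. It constructs a finite sequence of samples, possibly a very unlikely one, that steers the scheme to a state where one policy leads by a wide margin. From there the errors do average out, until an improving action catches up. The scheme thus has a probability bounded away from zero of completing a run of policy iteration.

\subsection{Failure with ties}

One might expect ties to be harmless, since tied actions are equally good. Our main result shows otherwise.

\begin{theorem}\label{th:fail}
For every $\lambda\ge0$ and $M\ge1$, there are a finite MDP and $\varepsilon>0$ such that MoVI$(\lambda,M)$ satisfies
\[
\lim_{k\to\infty}\norm{q_*-q_{\pi_k}}=\varepsilon\qquad\text{almost surely.}
\]
\end{theorem}

In particular, the bound of \citet[Proposition~1]{movi} is false without their Assumption~1.\footnote{They use the same action set in all states. For $\lambda=0$ this makes no difference: multiply all rewards by $(1-\gamma)/2$, which does not change the policies, and pad the action sets with actions that pay $-1$ and lead to the sink $z_0$ of Appendix~\ref{app:fail}. These actions are never greedy for $k\ge1$.} By Proposition~\ref{prop:error}, the gains on this MDP accumulate at a linear rate.

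The difficulty is that the scores of two tied actions differ by something like a random walk. The walk crosses zero about $\sqrt k$ times, which is too rare to create a bias. The gains must therefore hold the scores together by themselves. We arrange this with $40$ scores, all driven by shifted copies of one nearly periodic signal. A score near the top receives almost no other noise. So two scores that meet at the top stay together for a long time and overtake each other in every period. The resulting gains go to the scores that lag far behind, and pull them up. When a single score is at the top, the $39$ others move like independent random walks, and the first of them to return does so in finite expected time.

Theorem~\ref{th:conv} excludes ties under every policy. Excluding them under the optimal policy alone is not enough.

\begin{corollary}\label{cor:unique}
For every $M\ge1$ and $\delta>0$, there is an MDP with a unique optimal policy on which MoVI$(0,M)$ satisfies $\liminf_k\norm{q_*-q_{\pi_k}}>0$ with probability at least $1-\delta$.
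\end{corollary}

\subsection{About the sample complexity}

MDPs with ties are exceptional, but they determine the worst case over all the others.

\begin{corollary}\label{cor:pac}
Fix $\lambda$ and $M$, and take the states, actions, rewards, discount and $\varepsilon$ of Theorem~\ref{th:fail}. Then
\[
\lim_{k\to\infty}\ \sup_{P\text{ tie-free}}\ \Prob\big(\norm{q_*-q_{\pi_k}}\ge\varepsilon/2\big)=1 .
\]
\end{corollary}

So no number of iterations that depends only on $\lambda$, $M$, the size of the MDP, the discount, the accuracy and the confidence can guarantee a good policy.

The MDP of Theorem~\ref{th:fail} is large, its discount is very close to one, and its $\varepsilon$ is small. The next example has none of these features. It has a good and a bad absorbing state, with rewards $1$ and $-1$, and a third state with two actions of reward zero. The action \emph{wait} stays in place. The action \emph{go} leads to the good state with probability $2/3$, and to the bad one otherwise. This MDP is tie-free, and the policy that waits has loss $\norm{q_*-q_\pi}=\gamma^2H/3$.

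Here we allow a general momentum schedule $h_k=\beta_kh_{k-1}+(1-\beta_k)q_k$, with $\beta_k\in(0,1)$ and $\pi_{k+1}$ greedy with respect to $h_k$. Then $h_k$ is proportional to $\sum_{j=1}^k w_jq_j$, where $w_j=(1-\beta_j)/(\beta_1\cdots\beta_j)$. We assume that $w_j$ is nondecreasing. This covers the empirical mean $\beta_k=k/(k+1)$ and every constant $\beta$.

\begin{theorem}\label{th:slow}
Let $m=\lfloor\ln2/\ln(1/\gamma)\rfloor$. On the three-state MDP, with $M=1$ and any such schedule, for every $k\ge2$,
\[
\Prob\Big(\norm{q_*-q_{\pi_{k+1}}}=\frac{\gamma^2H}{3}\Big)\ge\frac13\Big(1-k\,(2/3)^{m+1}\Big).
\]
\end{theorem}

The probability is at least $1/4$ as long as $k\le(3/2)^{m+1}/4$, which is exponential in $H$. For $\gamma=0.99$ we have $m=68$, the loss exceeds $32$, and this range includes $k=3\cdot10^{11}$.

\section{Related work and discussion}\label{sec:related}

\paragraph{Algorithmic comparison.}
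Replacing $v_k$ by $v_k-b_k$ in Eq.~\eqref{eq:movi} gives KL-regularized value iteration. Dynamic Policy Programming \citep{dpp} is essentially this scheme, and Speedy Q-Learning \citep{sql} is its limit as $\lambda\to0$. \citet{leverage} prove that it averages errors. They note that MoVI, like several practical algorithms, omits the KL term from the evaluation step, and they leave that case outside their analysis. Theorem~\ref{th:fail} shows that the term is necessary for their guarantee at every temperature.

\paragraph{Performance bounds.}
For the corrected scheme with an additional entropy term, \citet{kozuno} obtain a nearly minimax sample complexity. For the uncorrected scheme, the bounds of \citet{geist} involve the norms of the individual errors, which do not vanish for fixed $M$. \citet{tdpmd} prove convergence with exact backups for any constant step size. The sampled guarantees of that paper, of \citet{markov} and, for regularized MDPs, of \citet{chen} tune the batch size or the step sizes to the target accuracy. For scheme~\eqref{eq:movi}, Corollary~\ref{cor:pac} shows that a uniform guarantee requires such tuning. Theorem~\ref{th:conv} shows that asymptotic convergence almost never does.

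\paragraph{Other related work.}
The gain is a form of the overestimation bias of \citet{thrun}. Its sign is the ``be the leader'' inequality of online learning \citep{kalai}, and the role of negative regret in value iteration appears in \citet{kash}. \citet{mei} prove almost sure convergence with arbitrary constant step sizes for gradient bandits, where there is no bootstrapping. \citet{oliviers} give counterexamples for Monte Carlo Exploring Starts. These rely on unequal update frequencies, whereas here all pairs are updated at every iteration.

Among our tools, Lemma~\ref{lem:const} uses the monotonicity argument of \citet{movi} and \citet{tdpmd}, and Lemma~\ref{lem:steer} is in the spirit of approachability \citep{blackwell}. The construction for Theorem~\ref{th:fail} was suggested by obliquely reflected Brownian motion \citep{varadhan}, and its analysis is a drift argument of the type used by \citet{lamperti}.

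\section{Conclusion}

Averaging $q$-functions in the policy update cancels the sampling errors, but not the optimism created by reacting to them. Without ties this optimism dies out almost surely, although that can take a time exponential in the horizon. With ties it can last forever. Subtracting the gain in the evaluation step, as the known corrected schemes do, removes the problem. Our counterexample needs a discount close to one, and we do not know whether MoVI converges on all MDPs when the discount is small.

\appendix

\section*{Content}

Appendix~\ref{app:error} proves Proposition~\ref{prop:error}. Theorems~\ref{th:conv} and~\ref{th:fail} are proved in Appendices~\ref{app:conv} and~\ref{app:fail}, the two corollaries in Appendix~\ref{app:cor}, and Theorem~\ref{th:slow} in Appendix~\ref{app:slow}.

\section{Proof of Proposition~\ref{prop:error}}\label{app:error}

Let $e=E_{k+1}-q_{k+1}$. Summing the updates and using $v_0=0$ gives
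\[
\psi_k=(k+1)r+\gamma P(\Phi\psi_k-\Phi\psi_0+B_k)+e .
\]
By Eq.~\eqref{eq:soft} and convexity,
$\langle\pi_*,\psi_k\rangle-\lambda\ln A\le\Phi\psi_k-\Phi\psi_0\le\langle\pi_{k+1},\psi_k\rangle$.
Since $B_k\ge0$, it follows that
\[
(k+1)(T_{\pi_*}h_k-h_k)\le\lambda\ln A-e,
\qquad
(k+1)(h_k-T_{\pi_{k+1}}h_k)\le e+\gamma PB_k .
\]
We conclude by applying $q_\pi-h_k=(I-\gamma P_\pi)^{-1}(T_\pi h_k-h_k)$ to $\pi_*$ and to $\pi_{k+1}$. \qed

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}

The pair $(q_k,\psi_k)$ is a time-homogeneous Markov chain. In this appendix it starts from an arbitrary $(q_0,\psi_0)$ with $\norm{q_0}\le H$. The constants in $O(\cdot)$ depend only on the MDP and on $\lambda$, and not on this initial condition.

The \emph{gap} of $(s,a)$ at time $k$ is $\max_b\psi_k(s,b)-\psi_k(s,a)$. For a deterministic $\pi$, let $\delta_\pi(s,a)=q_\pi(s,\pi(s))-q_\pi(s,a)$. As the MDP is tie-free, there is $\Delta\in(0,2H]$ such that $|\delta_\pi(s,a)|\ge\Delta$ whenever $a\ne\pi(s)$.

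A \emph{selection} $\sigma$ maps each pair $(s,a)$ to a state in the support of $P(\cdot|s,a)$, and defines a deterministic kernel $P^\sigma$. There is $p_0>0$ such that $\Prob(\hat P_k=P^\sigma)\ge p_0$ for every selection.

\subsection{Steering the scheme}

\begin{lemma}\label{lem:const}
If $\hat P_1=\dots=\hat P_N=P^\sigma$, then $\norm{B_N}\le4H^2$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:gain}, for $k\ge1$,
\[
v_k-v_{k-1}\ge b_k+\langle\pi_k,q_k-q_{k-1}\rangle .
\]
Moreover, $q_{k+1}-q_k=\gamma P^\sigma(v_k-v_{k-1})$ for $1\le k<N$. Since $b_k\ge0$, induction gives $q_k-q_{k-1}\ge-2H\gamma^{k-1}$ for $1\le k\le N$. Hence $b_k\le v_k-v_{k-1}+2H\gamma^{k-1}$, and we sum over $k$.
\end{proof}

\begin{lemma}\label{lem:steer}
Let $F_k=\psi_k-\psi_0-kr-\gamma P(\Phi\psi_k-\Phi\psi_0)$. For every initial condition and every $N\ge1$, some sequence of $N^2$ selections gives $\norm{F_{N^2}}=O(N)$.
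\end{lemma}

\begin{proof}
We use $N$ rounds, each of which repeats one selection $N$ times. Consider a round that starts at time $k$. For a function $u$ of the state, let $(Qu)(s,a)$ be the minimum of $u$ on the support of $P(\cdot|s,a)$ if $F_k(s,a)\ge0$, and the maximum otherwise. The map
\[
u\mapsto\Phi(\psi_k+Nr+\gamma Qu)-\Phi\psi_k
\]
is a $\gamma$-contraction, and its fixed point $\bar u$ satisfies $\norm{\bar u}\le NH$. For this round, we choose a selection with $P^\sigma\bar u=Q\bar u$.

Let $u=\Phi\psi_{k+N}-\Phi\psi_k$. By Lemma~\ref{lem:const}, $\sum_{j=k}^{k+N-1}v_j=u+O(1)$, so
\[
\psi_{k+N}=\psi_k+Nr+\gamma P^\sigma u+O(1).
\]
Thus $u=\Phi(\psi_k+Nr+\gamma P^\sigma u)-\Phi\psi_k+O(1)$. The function $\bar u$ solves the same equation without the error term, so $u=\bar u+O(1)$ by contraction. Therefore
\[
F_{k+N}-F_k=\gamma(Q\bar u-P\bar u)+O(1).
\]
In each coordinate, the first term on the right is at most $2NH$ in absolute value. It is nonpositive where $F_k\ge0$ and nonnegative elsewhere. Hence $\norm{F_{k+N}}\le\max(\norm{F_k},2NH)+O(1)$. The claim follows from $F_0=0$.
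\end{proof}

\begin{lemma}\label{lem:reach}
For all $g_0,g_1>0$ there is $N_0$ with the following property. From every initial condition, there are a sequence of at most $N_0$ selections and a deterministic policy $\pi'$ such that:
\begin{enumerate}
\item at the end of the sequence, every action $a\ne\pi'(s)$ has gap at least $g_1$;
\item $v_{\pi'}\ge v_\pi$ for every deterministic $\pi$ whose actions all have initial gap at most $g_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be the initial gaps and $\theta=\Delta/(8H)$. Fix a list of large integers $N$, with one more entry than there are state-action pairs, such that the intervals $(\theta N^2,4HN^2]$ are disjoint. One of these intervals contains no initial gap, and we use the corresponding $N$. Call an action \emph{close} if its initial gap is at most $\theta N^2$, and \emph{far} otherwise. For $N$ large, every action with gap at most $g_0$ is close. Let $\pi'$ be optimal in the MDP restricted to close actions. This gives the second claim.

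Apply Lemma~\ref{lem:steer} and set $f=(\psi_{N^2}-\Phi\psi_0)/N^2$. By Eq.~\eqref{eq:soft},
\[
f=r-g/N^2+\gamma P\max_a f+O(1/N).
\]
Let $f'=q_{\pi'}-\one_{\mathrm{far}}\,g/N^2$. For $a\ne\pi'(s)$ we have $f'(s,a)\le v_{\pi'}(s)-\Delta$. For close actions this follows from the optimality of $\pi'$ and the definition of $\Delta$, and for far actions from $g>4HN^2$. Thus $\max_af'=v_{\pi'}$, and
\[
f'=r-\one_{\mathrm{far}}\,g/N^2+\gamma P\max_a f' .
\]
By contraction, $\norm{f-f'}\le H\theta+O(1/N)\le\Delta/4$ for $N$ large. The final gaps of the actions $a\ne\pi'(s)$ are then at least $N^2\Delta/2\ge g_1$.
\end{proof}

\subsection{Running with a wide margin}

Fix $g_0\ge2H$ such that $2HAe^{-g_0/\lambda}\le\Delta/(8H)$. For a deterministic $\pi$, let $D_k(s,a)=\psi_k(s,\pi(s))-\psi_k(s,a)$. Let $\tau$ be the first time at which $D_k(s,a)\le g_0$ for some $a\ne\pi(s)$.

\begin{lemma}\label{lem:run}
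There is $g_1>2g_0$ such that, for every $\pi$ and every initial condition, with probability at least $1/2$,
\[
\norm{D_k-D_0-k\delta_\pi}\le(k\Delta+g_1)/2\qquad\text{for all finite }k\le\tau .
\]
\end{lemma}

\begin{proof}
For $j<\tau$, Eq.~\eqref{eq:soft} gives $\norm{v_j-\langle\pi,q_j\rangle}\le\Delta/(8H)$. For $k\le\tau$, the sum $S=\psi_k-\psi_0$ therefore satisfies
\[
\norm{S-kr-\gamma P_\pi(S+q_0-q_k)-E_k}\le k\Delta/(8H).
\]
It follows that $\norm{S-kq_\pi}\le H\norm{E_k}+2H^2+k\Delta/8$. The increments of $E_k$ are bounded by $2H$. By the Azuma--Hoeffding inequality and a union bound over $k$ and the pairs, for $g_1$ large we have, with probability at least $1/2$,
\[
H\norm{E_k}+2H^2\le k\Delta/8+g_1/4\quad\text{for all }k .
\]
Each entry of $D_k-D_0$ is a difference of two entries of $S$, which gives the result.
\end{proof}

\subsection{End of the proof}

Suppose that $D_0(s,a)\ge g_1$ for all $a\ne\pi(s)$, and that the event of Lemma~\ref{lem:run} occurs. Up to time $\tau$, every pair with $\delta_\pi>0$ satisfies $D_k\ge(g_1+k\Delta)/2>g_0$.

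If $\pi=\pi_*$, then $\tau=\infty$ and the conclusion of the theorem holds. Otherwise some pair has $\delta_\pi\le-\Delta$, which forces $\tau<\infty$. The entries of $D_k$ move by at most $2H\le g_0$ per step, so the actions of $\pi$ still have gap zero at time $\tau$. The pair that triggers $\tau$ has $\delta_\pi<0$ and gap at most $g_0$. Switching $\pi$ to this action is a strict policy improvement. By Lemma~\ref{lem:reach}, with probability at least $p_0^{N_0}$ we then reach margin $g_1$ for a policy $\pi'$ with $v_{\pi'}\ge v_\pi$ and $v_{\pi'}\ne v_\pi$.

Let $J$ be the number of deterministic policies. From any initial condition, we apply Lemma~\ref{lem:reach} and then alternate the two steps. By the strong Markov property, the conclusion of the theorem has probability at least $(p_0^{N_0}/2)^J$. This event is invariant under time shifts, so its conditional probability given the first $k$ iterations obeys the same bound for every $k$. By L\'evy's zero-one law, it has probability one. \qed

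\paragraph{Critics with a step size.}
Suppose that $q_{k+1}=(1-\alpha)q_k+\alpha(r+\gamma\hat P_{k+1}v_k)$ with $\alpha\in(0,1]$. Then $q_{k+1}$ differs from $r+\gamma\hat P_{k+1}v_k$ by $\frac{1-\alpha}{\alpha}(q_k-q_{k+1})$. This telescopes, and adds a bounded term to the sums in Lemmas~\ref{lem:steer} and~\ref{lem:run}. The induction in Lemma~\ref{lem:const} holds with $1-\alpha+\alpha\gamma$ in place of $\gamma$. The rest of the proof is unchanged.

\section{Proof of Theorem~\ref{th:fail}}\label{app:fail}

\subsection{The MDP}

Let $n=40$ and $L=10n$. The parameters are a multiple $K$ of $L$, an integer $N$, a probability $p$ and the discount $\gamma$. Unless stated otherwise, a state has one action and zero reward.
\begin{itemize}
\item There are three \emph{sinks} $z_{-1},z_0,z_1$. The sink $z_i$ pays $i$ and moves to $z_0$.
\item There is a \emph{ring} $c_0,\dots,c_{L-1}$. For $i\ge1$, $c_i$ moves to $c_{i-1}$. The state $c_0$ moves to $c_{L-1}$ with probability $1-1/N$, and otherwise to a uniformly random sink.
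\item There are $n$ \emph{particles} $x\in\{0,\dots,n-1\}$. Particle $x$ moves to $c_{10x}$ with probability $1-p$, and to a decision state $s_x$ with probability $p$.
\item The state $s_x$ has one action for each particle $y$. This action starts a separate deterministic path that reaches $y$ in $K-1$ steps. If $y\ne x$, the first of these steps pays $-\gamma^{K-2}$ and the last pays $1$.
\end{itemize}
Each path has zero discounted reward and the sinks are symmetric. So every particle has value zero under every policy. We will show that the scheme nevertheless gives the particles a positive value.

We choose $K$ large, then $N$ large, then $p$ small, and finally $1-\gamma$ small, each in terms of the previous ones. We write $o(1)$ for a quantity bounded, uniformly over times and outcomes, by a number that these choices make as small as we wish. With $\eta=pN$, the quantities $K/N$, $\eta$ and $(1-\gamma)N^2/\eta$ are all $o(1)$. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $\lambda$ and $M$. The positive constants $c_*$ and $C_*$ may also depend on the parameters. Constants may change from line to line.

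\subsection{Coordinates}

Let $\xi_k=v_k(c_0)$, with $\xi_k=0$ for $k\le0$. Call $k$ a \emph{refresh} if one of the samples drawn at $c_0$ at iteration $k$ is a sink. If $k$ is not a refresh, then $\xi_k=\gamma^L\xi_{k-L}$.

The \emph{score} of particle $x$ is $Z_k(x)=\sum_{j\le k}v_j(x)$. On the path from $s_x$ to $y\ne x$, the first reward is uncompensated in $q_1,\dots,q_{K-2}$ and compensated afterwards. Hence, for $k\ge0$,
\[
\psi_{k+K-1}(s_x,y)=\gamma^{K-1}\big(Z_k(y)-\kappa\one_{y\ne x}\big),
\qquad \kappa=(K-2)/\gamma\in[K-2,K].
\]
Let $\lambda'=\gamma^{1-K}\lambda\in[\lambda,2\lambda]$, and let $e_x$ be the unit vector of particle $x$. Then $v_{k+K-1}(s_x)=\gamma^{K-1}w_k(x)$, where
\[
w_k(x)=\sum_y\mu_k^x(y)v_k(y),\qquad\mu^x_k=\gr_{\lambda'}(Z_k+\kappa e_x).
\]
Let $\hat p_k(x)$ be the fraction of the samples drawn at $x$ that equal $s_x$. We have
\[
v_k(x)=u_k(x)+\hat p_k(x)d_k(x),\qquad
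u_k(x)=\gamma^{10x+1}\xi_{k-1-10x},\qquad
d_k(x)=\gamma v_{k-1}(s_x)-u_k(x).
\]
For $k\ge K$, $d_k(x)=\gamma^Kw_{k-K}(x)-u_k(x)$. The error at $x$ is $\epsilon_k(x)=(\hat p_k(x)-p)d_k(x)$. By induction, $\xi_k$, $v_k(x)$ and $v_k(s_x)$ lie in $[-1,1]$.

The rescaled gains at $s_x$ are
\[
\tilde b_k(x)=w_k(x)-\Phi_{\lambda'}(Z_k+\kappa e_x)+\Phi_{\lambda'}(Z_{k-1}+\kappa e_x),
\qquad R_k(x)=\sum_{j=1}^k\tilde b_j(x).
\]
As in Eq.~\eqref{eq:gain}, $0\le\tilde b_k(x)\le\norm{\mu_k^x-\mu_{k-1}^x}_1\le2$. Telescoping gives $\sum_{j\le k}w_j(x)=\max Z_k+R_k(x)+O(K)$. With $U_k=\sum_{j\le k}\xi_j$, summing the expression for $v_k(x)$ therefore gives
\begin{equation}\label{eq:Z}
Z_k(x)=E_k(x)+(1-p)\gamma^{10x+1}U_{k-1-10x}+p\gamma^K\big(\max Z_k+R_k(x)\big)+O(pK).
\end{equation}

Let $\chi=(1-1/N)\gamma^L$. Summing $\xi_k=\chi\xi_{k-L}+\epsilon_k(c_0)$ shows that $U_k=\hat U_k+O(N)$, where $\hat U_k=E_k(c_0)/(1-\chi)$ is a martingale with increments at most $2N$. We define
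\[
Y_k(x)=E_k(x)-(1-p)(1-\gamma^{10x+1})\hat U_k+p\gamma^KR_k(x).
\]
This is a martingale plus a nondecreasing process. By Eq.~\eqref{eq:Z},
\begin{equation}\label{eq:ZY}
Z_k(x)=Y_k(x)-\sum_{i=1}^{10x}\xi_{k-i}+m_k+o(1),
\end{equation}
where $m_k=(1-p)U_{k-1}+p\gamma^K\max Z_k$ does not depend on $x$.

\subsection{Estimates over one block}

Say that $x$ \emph{jumps} at time $k$ if $\hat p_k(x)>0$. Jumps are independent across times and particles, and independent of the ring. Starting at time $K$, we cut time into blocks. A block that starts at $t$ ends at the first later time at which some particle jumps, or at $t+N$ if that comes first. We call this time $t'$.

In this subsection and the next, $\Delta$ denotes the change from $t$ to $t'$, and expectations are conditional on the first $t$ iterations. Let $G(x)=\max Y_t-Y_t(x)$. Let $\ell$ and $\ell'$ be the particles with the largest and second largest $Y_t$, and set
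\[
g=G(\ell'),\qquad\omega=e^{-\max(g-6,0)/\lambda'} .
\]
For $\lambda=0$, this means $\omega=\one\{g\le6\}$.

\begin{lemma}\label{lem:block}
The following hold for every block.
\begin{enumerate}
\item[(a)] For all $x$, $|\Delta Y(x)|\le3$, $\E\Delta Y(x)\ge0$ and $\E[\Delta Y(x)^2]\le C\eta$. For $x\ne y$, $\E|\Delta Y(x)\Delta Y(y)|=o(1)\eta$.
\item[(b)] If $G(x)\le6$, then $\E|\Delta Y(x)|=o(1)\eta$. Moreover, $\E\Delta\max Y\le o(1)\eta\omega$.
\item[(c)] If $G(x)\ge2K$, then $\E[\Delta Y(x)^2]\ge c\eta$ and $\E\Delta Y(x)\ge c\eta\omega$.
\item[(d)] For each $x$, with probability at least $c_*$, $\Delta Y(x)-\Delta Y(y)\ge1/(2M)$ for all $y\ne x$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (a).}
Within a block, the compensator $p\sum_kd_k(x)$ and the term $p\gamma^KR_k(x)$ each move by at most $2\eta$. The term with $\hat U$ moves by $O((1-\gamma)N^2)=o(1)\eta$. Hence
\begin{equation}\label{eq:jump}
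Y_k=Y_t+O(\eta)\ \text{ for }t\le k<t',
\qquad
\Delta Y(x)=J(x)+O(\eta),\quad J(x)=\hat p_{t'}(x)d_{t'}(x).
\end{equation}
We have $|J(x)|\le2$, $\E|J(x)|\le2\eta$ and $\E|J(x)J(y)|\le4p^2N$. By optional stopping,
\begin{equation}\label{eq:mean}
\E\Delta Y(x)=p\gamma^K\,\E\Delta R(x)\ge0 .
\end{equation}
This proves (a). With Eq.~\eqref{eq:ZY} and $10(n-1)+6<L$, we also get
\begin{equation}\label{eq:close}
\big|Z_k(x)-Z_k(y)-\big(G(y)-G(x)\big)\big|\le L\qquad\text{for }t\le k\le t' .
\end{equation}

\emph{Part (b).}
Let $G(x)\le6$. By Eqs.~\eqref{eq:soft} and~\eqref{eq:close}, for $t\le k\le t'$ the distribution $\mu_k^x$ puts mass at most $ne^{-(\kappa-L-6)/\lambda'}=o(1)$ outside $x$. So $\Delta R(x)=o(1)N$ and $w_k(x)=v_k(x)+o(1)$.

If $t+K<k\le t'$, there is no jump at time $k-K$, and therefore
\[
d_k(x)=\gamma^Ku_{k-K}(x)-u_k(x)+o(1).
\]
Since $L$ divides $K$, we have $\gamma^Ku_{k-K}(x)=u_k(x)$ unless there is a refresh in the $K+L$ steps before $k$. For $k>t+K+L$, this has probability at most $(K+L)M/N=o(1)$. Thus $\E\sum_{k=t+1}^{t'}|d_k(x)|=o(1)N$. It follows that $\E|\Delta E(x)|\le2p\,\E\sum_{k=t+1}^{t'}|d_k(x)|=o(1)\eta$, which gives the first claim.

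If $g\le6$, then $\omega=1$ and $\Delta\max Y\le\sum_{x:G(x)\le6}|\Delta Y(x)|$, so the second claim follows from the first. If $g>6$, then $\Delta\max Y=\Delta Y(\ell)$. In that case $\mu_k^\ell$ puts mass at most $ne^{-(\kappa-L+g)/\lambda'}=o(1)\omega$ outside $\ell$. So $\Delta R(\ell)\le o(1)N\omega$, and we use Eq.~\eqref{eq:mean}.

\emph{Part (c).}
A \emph{pattern} is an $L$-periodic sequence $\zeta$ with values in $\{-1,0,1\}$. For any pattern chosen at time $t$, with probability at least $c$,
\begin{equation}\label{eq:pattern}
|\xi_k-\zeta_k|\le\frac1{100L}\qquad\text{for all }k\in[t+N/2,\,t+N].
\end{equation}
To see this, fix $j_0\ge1$ with $2(1-1/M)^{j_0}\le1/(200L)$. Require that, strictly between $t$ and $t+N/2$, each residue class modulo $L$ has exactly $j_0$ refreshes, and that every sink drawn at a refresh $k$ is $z_{\zeta_k}$. Require also that there is no refresh in $[t+N/2,t+N]$. Each refresh multiplies the distance to $\zeta$ in its class by at most $1-1/M$, up to a total error $O((1-\gamma)N)$. So these requirements imply Eq.~\eqref{eq:pattern}. By the Poisson limit of the binomial law, their probability tends to a positive constant as $N\to\infty$.

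Let $G(x)\ge2K$. By Eq.~\eqref{eq:close}, $\mu_k^x(x)\le e^{-(K-L)/\lambda'}=o(1)$ during the block. Take a pattern with a single $-1$ per period and $+1$ elsewhere. Under Eq.~\eqref{eq:pattern}, there are at least $N/(3L)$ prescribed times $k\le t+N$ at which $u_k(x)\le-0.9$ and $u_{k-K}(y)\ge0.9$ for all $y\ne x$. At such a time, $d_k(x)\ge1$ if the block has not ended earlier. With probability at least $c\eta$, the pattern holds and the block ends at one of these times with a jump of $x$. Then $\Delta Y(x)\ge1/M-o(1)$, which proves the bound on the second moment.

For the mean, consider the event that a pattern holds and no particle jumps up to time $t+N$. It has probability at least $c(1-nM\eta)$. By Eq.~\eqref{eq:mean}, it suffices to choose the pattern so that, on this event, $\tilde b_k(x)\ge c\omega$ once per period.

Suppose that $\lambda>0$, and keep the same pattern. Once per period, $|v_k(\ell)-v_k(\ell')|\ge1$. Let $\nu_s=\gr_{\lambda'}(Z_{k-1}+sv_k+\kappa e_x)$ for $s\in[0,1]$. Eq.~\eqref{eq:close} and $G(x)\ge\kappa$ give $\nu_s(\ell)\ge e^{-L/\lambda'}/n$ and $\nu_s(\ell')\ge e^{-(L+g)/\lambda'}/n$. By Taylor's formula,
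\[
\tilde b_k(x)=\frac1{\lambda'}\int_0^1s\,\mathrm{Var}_{\nu_s}(v_k)\,ds
\ge\frac1{\lambda'}\int_0^1s\,\nu_s(\ell)\nu_s(\ell')\,ds\ge c\omega .
\]

Suppose that $\lambda=0$. We may assume $g\le6$. Choose an integer $j$ with $g+j\in[1/2,3/2]$, so that $|j|\le6$. Fix a residue $k$ modulo $L$. Set $\zeta_{k-1-10y}=1$ for $y=\ell'$, and $\zeta_{k-1-10y}=-1$ for the other particles. Let $S(y)=\sum_{i=1}^{10y}\zeta_{k-1-i}$. Each difference $S(y+1)-S(y)$ contains nine free entries of $\zeta$, so it can be set to any integer in $[-8,8]$. We make $S$ constant, except that $S(\ell')$ exceeds the other values by $j$. By Eqs.~\eqref{eq:ZY}, \eqref{eq:jump} and~\eqref{eq:pattern}, once per period we have, up to errors of $0.05$,
\[
Z_{k-1}(\ell)=\max Z_{k-1},\qquad
Z_{k-1}(\ell)-Z_{k-1}(\ell')=g+j,\qquad
v_k(\ell')=1,\qquad v_k(y)=-1\ \ (y\ne\ell').
\]
So $\ell'$ maximizes $Z_k$. Since $x$ trails by more than $\kappa$, it also maximizes $Z_k+\kappa e_x$. The gain is $\tilde b_k(x)=\max Z_{k-1}-Z_{k-1}(\ell')\ge1/3$.

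\emph{Part (d).}
Require that all samples at $c_0$ equal $z_1$ for the first $L$ steps of the block, and $z_{-1}$ for the next $K$ steps. Require also that the first jump occurs at $k=t+L+K+1$, and at $x$ only. This event has a fixed positive probability. On it $d_k(x)\ge1$, and we conclude with Eq.~\eqref{eq:jump}.
\end{proof}

\subsection{The scores stay together}

Let $f(u)=1+u-e^{-u}$ for $u\ge0$. This function is strictly concave, with $f(0)=0$ and $1\le f'\le2$. For a constant $\delta\in(0,1)$, we define the following functions of $Y$:
\[
\rho=\sum_xf(G(x)),\qquad\phi(x)=G(x)+\delta\rho,\qquad V=\prod_x\phi(x)^{1/10}.
\]
We have $\delta\rho\le\phi(x)\le(1+\delta)\rho$. Since $n=40$, it follows that $(\delta\rho)^4\le V\le(2\rho)^4$. We take $\delta$ small in terms of $\lambda$ and $M$. We then fix the parameters so that the $o(1)$ terms are small in terms of $\delta$.

\begin{lemma}\label{lem:drift}
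There is $\rho_0$ such that $\E\Delta V\le-c_*\rho^2$ whenever $\rho\ge\rho_0$.
\end{lemma}

\begin{proof}
Let $\rho\ge4nK$, so that some particle has $G(x)\ge2K$. By parts (a) to (c) of Lemma~\ref{lem:block},
\[
\E\Delta G(x)\le\big(o(1)-c\,\one\{G(x)\ge2K\}\big)\eta\omega .
\]
The tangent inequality for $f$ gives $\E\Delta\rho\le-c\eta\omega$. If $6<g<2K$, then by part (d) we have $|\Delta G(\ell')|\ge1/(2M)$ with probability at least $c_*$. As $f$ is strongly concave on $[0,2K+6]$, the bound then improves to $\E\Delta\rho\le-c\eta\omega-c_*$. If $g\le6$, then $\omega=1$. Altogether, for every $x$,
\begin{equation}\label{eq:first}
\E\Delta\phi(x)\le0,\qquad\text{and}\qquad\E\Delta\phi(x)\le-c_*\ \text{ if }g<2K .
\end{equation}

Let $\theta(x)=\Delta\phi(x)/\phi(x)$, so that $|\theta(x)|\le C_*/\rho$. For large $\rho$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\frac{\E\Delta V}{V}\le\frac1{10}\sum_x\E\theta(x)
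+\frac1{20}\bigg[\frac1{10}\E\Big(\sum_x\theta(x)\Big)^2-\sum_x\E\,\theta(x)^2\bigg]+\frac{C_*}{\rho^3}.
\end{equation}
If $g<2K$, the first term is at most $-c_*/\rho$ by Eq.~\eqref{eq:first}. It dominates the others for large $\rho$, and the claim follows.

Suppose that $g\ge2K$. The first term is nonpositive, and we bound the bracket. The particle $\ell$ remains the leader, so $\Delta G(x)=\Delta Y(\ell)-\Delta Y(x)$. Write $\norm{X}_2=(\E X^2)^{1/2}$, and set
\[
\theta'(x)=-\frac{\Delta Y(x)}{\phi(x)}\quad(x\ne\ell),
\qquad
\Sigma^2=\sum_{x\ne\ell}\norm{\theta'(x)}_2^2\ \ge\ c\eta\sum_{x\ne\ell}\phi(x)^{-2}.
\]
The inequality is part (c). Parts (a) and (b) give $\norm{\Delta Y(\ell)}_2=o(1)\sqrt\eta$ and $\norm{\Delta\rho}_2\le C\sqrt\eta$. Together with the bound on cross terms in (a), this yields
\[
\norm{\theta(x)-\theta'(x)}_2\le(C\delta+o(1))\Sigma,
\qquad
\Big\lVert\sum_{x\ne\ell}|\theta'(x)|\Big\rVert_2\le(1+o(1))\Sigma .
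\]
For the leader,
\[
|\theta(\ell)|=\frac{|\Delta\rho|}{\rho}\le2(1+\delta)\sum_{x\ne\ell}\frac{|\Delta G(x)|}{\phi(x)},
\qquad\text{so}\qquad
\norm{\theta(\ell)}_2\le(2+C\delta+o(1))\Sigma .
\]
Thus $\norm{\sum_x\theta(x)}_2\le(3+C\delta+o(1))\Sigma$ and $\sum_x\norm{\theta(x)}_2^2\ge(1-C\delta-o(1))\Sigma^2$. The bracket in Eq.~\eqref{eq:taylor} is at most
\[
\Big(\frac9{10}-1+C\delta+o(1)\Big)\Sigma^2\le-\frac{\Sigma^2}{20}\le-\frac{c\eta}{\rho^2}.
\]
This dominates the remainder for large $\rho$, and we conclude with $V\ge(\delta\rho)^4$.
\end{proof}

\subsection{End of the proof}

The parameters are now fixed, and $o(\cdot)$ refers to large times. Let $\rho_i$ and $V_i$ be the values at the start of block $i$, and let $\E_i$ be the conditional expectation at that time.

\paragraph{The scores are often close.}
By Lemma~\ref{lem:drift}, $\E_iV_{i+1}-V_i\le C_*-c_*\rho_i^2$ in every block. Summing gives $\sum_{i\le m}\E\rho_i^2\le C_*m$, and hence
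\begin{equation}\label{eq:sum}
\sum_{i\ge1}\E\rho_i^2/i^2<\infty .
\end{equation}
In particular, $\rho_m=o(m)$ almost surely.

Let $W_i=\sqrt{V_i}$. Then $|W_{i+1}-W_i|\le C_*(1+\rho_i)$. By the concavity of the square root and Lemma~\ref{lem:drift},
\[
\E_iW_{i+1}-W_i\le-c_*+C_*\one\{\rho_i<\rho_0\}.
\]
By Eq.~\eqref{eq:sum} and the strong law for martingales, the martingale part of $W_m$ is $o(m)$. Since $W_m\ge0$, almost surely
\[
\liminf_{m\to\infty}\frac1m\,\#\{i\le m:\rho_i<\rho_0\}\ge c_* .
\]

\paragraph{The scores grow linearly.}
Let $\Lambda_i$ be the value of $\ln\sum_xe^{Y(x)}$ at the start of block $i$. This function of $Y$ is convex and increasing, so $\E_i\Lambda_{i+1}\ge\Lambda_i$ by Lemma~\ref{lem:block}(a). Where the differences $Y(x)-Y(y)$ are bounded, it is strongly convex in the directions orthogonal to constants. So Lemma~\ref{lem:block}(d) gives $\E_i\Lambda_{i+1}\ge\Lambda_i+c_*$ when $\rho_i<\rho_0$. The increments of $\Lambda_i$ are bounded, and therefore $\liminf\Lambda_m/m\ge c_*$ almost surely.

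We know that $\rho_m=o(m)$, that blocks last at most $N$ steps, and that $Y$ moves by at most $3$ within a block. Hence there is a deterministic $\varepsilon_0\in(0,1)$ such that $\liminf_kY_k(x)/k\ge2\varepsilon_0$ for all $x$, almost surely. The processes $E_k$, $\hat U_k$ and $U_k$ are $o(k)$, so Eq.~\eqref{eq:Z} becomes
\[
Z_k(x)=Y_k(x)+p\gamma^K\max Z_k+o(k)\ge Y_k(x)+p\gamma^KZ_k(x)+o(k).
\]
It follows that, almost surely,
\begin{equation}\label{eq:bias}
\liminf_{k\to\infty}Z_k(x)/k\ge2\varepsilon_0\qquad\text{for every particle }x .
\end{equation}

\paragraph{A wrong action.}
We add a root state with two actions. The action \emph{stop} pays $\gamma\varepsilon_0$ and leads to $z_0$. The action \emph{enter} pays nothing and leads to particle $0$. We also add a state that leads to the root. Neither new state is reachable from the others, so the analysis above is unaffected.

The true value of \emph{enter} is zero, so \emph{stop} is optimal. But at the root,
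\[
\psi_k(\text{enter})-\psi_k(\text{stop})=\gamma\big(Z_{k-1}(0)-k\varepsilon_0\big)\to+\infty
\]
by Eq.~\eqref{eq:bias}. The probability that $\pi_k$ enters therefore tends to one. The only $q$-value that depends on the policy is that of the state leading to the root. Hence $\norm{q_*-q_{\pi_k}}\to\varepsilon=\gamma^2\varepsilon_0$ almost surely. \qed

\section{Proofs of Corollaries~\ref{cor:unique} and~\ref{cor:pac}}\label{app:cor}

\paragraph{Corollary~\ref{cor:unique}.}
Take the MDP of Appendix~\ref{app:fail} for $\lambda=0$, and let $\varepsilon_1=\gamma^K\varepsilon_0$. Add to each $s_x$ an action \emph{exit}, which reaches $z_0$ in two steps with rewards $-\Gamma$ and $(\Gamma+\varepsilon_1)/\gamma$. Its value is $\varepsilon_1$. Under the policy that always exits and stops, the other actions at $s_x$ have value $p\gamma^K\varepsilon_1<\varepsilon_1$, and \emph{enter} has value $p\gamma^2\varepsilon_1<\gamma\varepsilon_0$. So this policy is the unique optimal one.

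For $k\ge1$ we have $\psi_k(s_x,\text{exit})=-\Gamma+(k-1)\varepsilon_1$. In the original MDP, Eq.~\eqref{eq:bias} shows that $\psi_k(s_x,x)-k\varepsilon_1$ is almost surely bounded below. Couple the runs on the two MDPs by using the same samples. For $\Gamma$ large, with probability at least $1-\delta$, no exit is greedy at any $k\ge1$ and the runs coincide. On this event the loss stays bounded away from zero. Finally, we rescale all rewards into $[-1,1]$, which does not change the policies when $\lambda=0$. \qed

\paragraph{Corollary~\ref{cor:pac}.}
Let $P^0$ be the kernel of Theorem~\ref{th:fail}. For a deterministic $\pi$ and $a\ne\pi(s)$, the difference $q_\pi(s,a)-q_\pi(s,\pi(s))$ is a rational function of $P$. It is not identically zero. Indeed, replacing $P^0(\cdot|s,a)$ by a point mass at $z_1$ or at $z_{-1}$ leaves $v_\pi$ unchanged and gives two different values. Hence the tie-free kernels are dense.

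Under $P^0$, the probability that $\norm{q_*-q_{\pi_k}}>3\varepsilon/4$ tends to one. For fixed $k$, the policy $\pi_k$ is a function of finitely many samples, and this function does not depend on $P$. The law of the samples and the loss of each policy are continuous in $P$. Letting a tie-free $P$ tend to $P^0$ proves the claim. \qed

\section{Proof of Theorem~\ref{th:slow}}\label{app:slow}

We omit the decision state from the notation. Call iteration $i$ \emph{good} or \emph{bad} according to the sample drawn for \emph{go}. Let $a_1=0$ and $a_{i+1}=\gamma+\gamma a_i$. Then $q_i(\text{go})$ equals $a_i$ if $i$ is good and $-a_i$ if $i$ is bad, while $q_i(\text{wait})=\gamma v_{i-1}$. Set
\[
d_i=q_i(\text{wait})-q_i(\text{go}),\qquad D_i=\sum_{j=1}^iw_jd_j .
\]
The policy $\pi_{i+1}$ waits if $D_i>0$, and it can wait only if $D_i\ge0$. Also, $D_1=v_1=0$.

Suppose that iterations $2,\dots,k-1$ do not contain $m+1$ consecutive good ones. We show by induction that $D_i>0$ at every bad iteration $i$ with $2\le i\le k$.

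By the induction hypothesis, the policy waits at every bad iteration from $2$ to $i-1$. So $v_j\ge0$ for all $j<i$. Let $j$ be the last index in $\{2,\dots,i-1\}$ at which $\pi_{j+1}$ waits, or $j=1$ if there is none. Then $D_j\ge0$. The $\nu=i-j-1$ iterations strictly between $j$ and $i$ are all good, so $\nu\le m$.

If $\nu=0$, then $D_i=D_j+w_i(\gamma v_j+a_i)>0$. Otherwise $v_l=a_l$ for $j<l<i$, and
\[
d_{j+1}\ge-a_{j+1},\qquad
d_l=\gamma a_{l-1}-a_l=-\gamma\quad(j+1<l<i),\qquad
d_i=\gamma a_{i-1}+a_i=2a_i-\gamma .
\]
Since the weights are nondecreasing, $D_i\ge w_i(2a_i-a_{j+1}-\gamma\nu)$. Now $a_i=\gamma^\nu a_{j+1}+\gamma+\dots+\gamma^\nu$, and $\gamma^\nu\ge1/2$ because $\nu\le m$. Hence $2a_i\ge a_{j+1}+\nu$, and $D_i\ge w_i(1-\gamma)\nu>0$. This completes the induction.

By a union bound, our supposition holds with probability at least $1-k(2/3)^{m+1}$. Independently, iteration $k$ is bad with probability $1/3$. When both events occur, $\pi_{k+1}$ waits, and its loss is $\gamma^2H/3$. \qed

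\end{document}
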